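# Tight worst-case iteration bounds for parallel splitting methods with exact subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A parallel splitting method for $Ax=b$ divides the rows of $A$ into blocks and solves a subproblem on each. We bound from below the iterations needed by any such method that learns about $A$ only through the solutions of its subproblems. The blocks may consist of linear combinations of rows, and they may be chosen anew at every iteration, adaptively and at random. Each block omits a fixed fraction of the $n$ dimensions, and the total overlap is bounded. Subproblems are solved exactly, and all other computation is free.

Let $A$ be symmetric positive definite with condition number at most $\kappa$, where $\kappa$ exceeds a constant. With $p$ blocks and a bounded number of Galerkin, projection or proximal subproblems per block, the optimal number of iterations for relative energy-norm error $\varepsilon$ is $\Theta(\min\{\sqrt\kappa\log(1/\varepsilon),\,n/p\})$. For arbitrary linear subproblems in which the block occurs a bounded number of times, we prove the optimal bound $\sqrt\kappa\log(1/\varepsilon)$ when $n\ge p\kappa\log(1/\varepsilon)$. For general nonsingular matrices, we prove the optimal bound $\kappa\log(1/\varepsilon)$ for relative Euclidean error when $n\ge p\kappa^2\log(1/\varepsilon)$.

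**Keywords:** System of linear equations; parallel splitting; subspace correction; exact subproblems; lower bound; robustness.

**Mathematics subject classification:** 65F10, 65Y20, 68Q17, 60B20

## 1 Introduction

A linear system that is too large for one processor is usually cut into pieces, and the pieces are solved repeatedly. One hopes that large pieces, solved accurately and chosen well, make the number of repetitions insensitive to conditioning. In this paper we examine this hope for the system
$$Ax=b, \tag{1.1}$$
where $A\in R^{n\times n}$ has condition number at most $\kappa$, and $b\ne0$. Except in Section 4, $A$ is symmetric positive definite (SPD).

Many methods follow this pattern. For example, Xu [16] describes block relaxation and domain decomposition as successive or parallel solves with matrices $S^TAS$. Gower and Richtárik [7] treat randomized projections onto sketched equations $S^TAx=S^Tb$. Dereziński and Yang [5] show that block methods can be faster than Krylov methods when $A$ has a few large singular values.

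Peng and Wu [11] cut $A$ into two or three row blocks and apply the parallel splitting augmented Lagrangian method (PSALM) of He [8]. On a block $M$, this requires a solve with
$$M^TM+\beta I. \tag{1.2}$$
They replace that solve by products with $M$ and $M^T$, and they report iteration counts that depend little on $n$ and $\kappa$. For more than three blocks, they suggest nesting the blocks in groups and super-groups. Their work raises a question:

*Can exact subproblems, regrouping or nesting make a splitting method robust with respect to the condition number?*

Known lower bounds concern weaker kinds of access. For matrix-vector products, Nemirovsky and Yudin [10] proved the bound $\Omega(\sqrt\kappa\log(1/\varepsilon))$ for deterministic methods. Braverman, Hazan, Simchowitz and Woodworth [2] treated randomized methods, up to logarithmic factors. Dereziński, Epperly and Meyer [4] obtained the sharp randomized bounds in large dimension, including $\Omega(\kappa\log(1/\varepsilon))$ for general matrices. That bound needs $n\gtrsim\kappa^6$, and they ask about smaller $n$. Shamir [14] gave a shorter proof for unrestricted dimension. These results do not settle our question, because one exact solve of order $n/2$ can take $\Omega(n)$ products to reproduce.

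At the same time, Arjevani and Shamir [1] and Woodworth and Srebro [15] proved lower bounds that allow local minimizations or proximal steps. There the splitting is fixed in advance, and the hard instance is built for that splitting.

In this paper the method chooses its own splitting and may change it at will. It works in $q$ stages. Each stage is confined to a group of at most $(1-\delta)n$ combinations of rows, with $\delta$ fixed. Let $s$ count the occurrences of $A$ in all its subproblems, and let $D\le s$ count those outside plain products. For $\kappa$ above a constant, we prove that either $s=\Omega(n)$, which is the cost of reading all of $A$, or the following bounds hold.

| Matrices | Subproblems | Lower bound on $q$, up to a constant |
|---|---|---|
| SPD | products, Galerkin, projection, proximal | $\sqrt\kappa\,\log(1/\varepsilon)$ |
| SPD | arbitrary linear | $\min\{\sqrt\kappa,\,n/D\}\log(1/\varepsilon)$ |
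| nonsingular | arbitrary linear | $\min\{\kappa,\,n/D\}\log(1/\varepsilon)$ |

Thus, in the worst case, exact Galerkin solves on adaptively chosen subspaces of dimension $0.99n$ improve on the conjugate gradient method by at most a constant factor. Taking $D=0$ also gives the matrix-vector bounds $\Omega(\min\{n,\sqrt\kappa\log(1/\varepsilon)\})$ and $\Omega(\min\{n,\kappa\log(1/\varepsilon)\})$ in every dimension. Errors are measured in the energy norm for SPD matrices and in the Euclidean norm otherwise.

We start from the observation in [2] that the unexplored part of a Wishart matrix remains Wishart after products. Exact solves destroy this property. We show that each solve multiplies the conditional density by a determinant, as in the Kac–Rice formula. This determinant may have degree of order $n$, but its degree is small along every rank-one direction. The rest of the proof uses only such directions.

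Section 2 defines the class of methods. Section 3 proves the bounds for SPD matrices, and Section 4 treats general matrices. Section 5 applies the bounds to parallel and nested splittings.

## 2 The proposed class of methods

Fix $\delta\in(0,1/2)$. Unnamed constants depend only on $\delta$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|z\|_A^2=z^TAz$, and $\Pi_E$ for the orthogonal projection onto $E$. The solution of (1.1) is $x$.

**Definition 2.1.** *A group is a subspace $\mathcal S\subset R^n$ of dimension at most $(1-\delta)n$. A block of the group is a matrix $M=S^TA$, where $S$ has linearly independent columns in $\mathcal S$. A subproblem of weight $r\ge1$ on the group is a square linear system, of any order,*
$$L(A)y=v,\qquad L(A)=L_0+\sum_{j=1}^rU_jM_jV_j, \tag{2.1}$$
*where each $M_j$ is a block of the group or the transpose of one. The method chooses the blocks and $L_0,U_j,V_j,v$.*

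The following subproblems are called *standard*. Here $B$ is any symmetric positive semidefinite matrix.

1. **Product.** Compute $Mw$ or $M^Tw$. For $Mw$, the system is $y_1=w$, $y_2-My_1=0$. It has weight 1 and determinant 1.
2. **Galerkin solve.** Solve $(S^TAS+B)y=v$. This has weight 1.
3. **Projection or proximal solve.** Solve $(MM^T+B)y_1=v$, written as $By_1+My_2=v$, $y_2-M^Ty_1=0$. This has weight 2 and determinant $\det(MM^T+B)$.

**The general splitting method**

`Step` 0. Given $n,b,\kappa,\varepsilon$ and a random seed. The matrix $A$ is unknown.

`Step` 1. Choose a group.

`Step` 2. Pose subproblems on this group, one after another. For each, receive the exact solution, or a report that $L(A)$ is singular.

`Step` 3. Either output a vector $\widehat x$ or go to Step 1.

Every choice may be any Borel function of the seed and the earlier answers. One pass through Steps 1 and 2 is a *stage*.

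The method has *budget* $(q,s,D)$ if it uses at most $q$ stages, total weight at most $s$, and weight at most $D$ outside products. We may assume $1\le q\le s$ and $D\le s$. We may also assume that the budget is respected on every input, by stopping the method otherwise.

**Remark 2.1.** The solve (1.2) consists of three standard subproblems, since
$$(M^TM+\beta I)^{-1}w=\beta^{-1}\left[w-M^T(MM^T+\beta I)^{-1}Mw\right].$$

## 3 Limits on convergence of the proposed class

If $\mu$ is a probability measure and $f$ is a polynomial, then *$\mu$ weighted by $f$* means the probability measure $\mu_f$ proportional to $|f|\mu$.

**Lemma 3.1** (Carbery and Wright [3, Theorem 7]). *There is an absolute constant $C_0\ge1$ such that, if $\mu$ is log-concave, $\deg f\le k$ and $\lambda>1$, then $\|f\|_{L^\lambda(\mu)}\le(C_0\lambda)^k\|f\|_{L^1(\mu)}$.*

By Hölder's inequality, for every event $E$ and every function $\phi\ge0$,
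$$\mu_f(E)\le(C_0\lambda)^k\mu(E)^{1-1/\lambda},\qquad \int\phi\,d\mu_f\le(2C_0)^k\Big(\int\phi^2\,d\mu\Big)^{1/2}. \tag{3.1}$$

Let $\mathcal V$ be an affine space of matrices. A polynomial $f$ on $\mathcal V$ has *order at most $r$* if $t\mapsto f(A+tH)$ has degree at most $r$ for every $A\in\mathcal V$ and every rank-one $H$ parallel to $\mathcal V$. These bounds add when polynomials are multiplied.

Suppose that $H(\xi)$ is parallel to $\mathcal V$, has rank at most one, and is homogeneous of degree $k$ in $\xi$. Scaling $\xi$ shows that $f(A+H(\xi))$ has degree at most $kr$ in $\xi$.

The next lemma describes what an exact solve reveals.

**Lemma 3.2.** *Let $A$ have density $h$ on $\mathcal V$. Consider a subproblem of weight $r$ with $\det L\not\equiv0$ on $\mathcal V$. For almost every answer $y$, the conditional law of $A$ has density proportional to $h|J_y|$ on the affine space*
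$$\mathcal V_y=\{A\in\mathcal V:\ L(A)y=v\}.$$
*Here $J_y$ is a polynomial of order at most $r$ that divides $\det L$ on $\mathcal V_y$.*

Proof: Let $\Phi(A)=L(A)^{-1}v$, and let $k$ be the generic rank of its derivative. The real Zariski closure of its image has dimension $k$. For $y=\Phi(A)$,
$$\Phi'(A)H=-L(A)^{-1}\Lambda_yH,\qquad \Lambda_yH=[L(A+H)-L(A)]\,y.$$
The linear map $\Lambda_y$ does not depend on $A$. Let $E_y$ be its range.

Outside a null set of matrices, $\dim E_y=k$ and $y$ is a regular point of the Zariski closure, with tangent space $T_y$. Both conditions depend only on $y$. For such $y$, we have $L(A)T_y=E_y$ whenever $A\in\mathcal V_y$ and $\det L(A)\ne0$. By continuity, $L(A)T_y\subset E_y$ on all of $\mathcal V_y$.

Let $J_y(A)$ be the determinant of $L(A):T_y\to E_y$ in orthonormal bases, with $J_y=1$ if $k=0$. Completing these bases makes $L(A)$ block triangular, so $J_y$ divides $\det L$. A rank-one change of $A$ changes $L(A)$ by rank at most $r$, so $J_y$ has order at most $r$.

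The normal Jacobian of $\Phi$ equals that of $\Lambda_y$ divided by $|J_y(A)|$. The coarea formula now gives the stated density. This proves Lemma 3.2.

We next choose the hard instance. Fix an integer $1\le a\le n$. Let $\mathcal W_d$ be the law of $GG^T$, where $G$ is a standard Gaussian $d\times(d+a)$ matrix. Its density on the SPD cone is proportional to
$$(\det W)^{(a-1)/2}e^{-\operatorname{tr}W/2}. \tag{3.2}$$
We use three known facts. In the first two, $W\sim\mathcal W_d$ and $z$ is a fixed unit vector.

- **(W1)** [9, §3.2] The vector $\xi=Wz/\sqrt{z^TWz}$ is independent of $W-\xi\xi^T$. It equals $\chi z+g$, where $\chi$ is a chi variable with $d+a$ degrees of freedom and $g$ is an independent standard Gaussian vector in $z^\perp$. In particular, its law is log-concave.
- **(W2)** [9, §3.2] The number $\rho=1/(z^TW^{-1}z)$ has the log-concave law $\chi^2_{a+1}$ and is independent of $W-\rho zz^T$.
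- **(W3)** Let $A\sim\mathcal W_n$. Then $\|A\|\le9n$ with probability $1-e^{-\Omega(n)}$. For large $n$, the condition number of $A$ is at most $(Kn/a)^2$ with probability at least $0.9$, where $K$ is absolute.

The last statement follows from the bound of Rudelson and Vershynin [12, Theorem 1.1],
$$\Pr\left[\sigma_{\min}(G)\le t(\sqrt{n+a}-\sqrt{n-1})\right]\le(Ct)^{a+1}+e^{-cn}.$$

Run the method on $A\sim\mathcal W_n$. For the following lemmas, assume that $n$ is large and
$$s+1\le c_1n,\qquad a\le c_1n, \tag{3.3}$$
where $c_1\le\delta/4$ is a sufficiently small constant.

For the analysis we keep a *record*. It contains the seed, the answers, and the action of $A$ on a subspace $\mathcal K$, initially $\{0\}$. In a solved subproblem, each term $M_jV_jy$ applies $A$ to one vector. At the end of each stage, we add these vectors to $\mathcal K$ and reveal their images. After the last stage, we add $\widehat x$ in the same way and count this as one more stage, with group $\{0\}$. Thus $\dim\mathcal K\le s+1$.

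Let $d=n-\dim\mathcal K$. Let $W$ be the Schur complement of $A$ on $\mathcal K^\perp$, extended by zero on $\mathcal K$. Then
$$A=A_0+W,\qquad \|W\|\le\|A\|,$$
where $A_0$ is determined by the record and has range $A\mathcal K$.

**Lemma 3.3.** *Given the record at the start of a stage, $W$ has the law $\mathcal W_d$ weighted by $f(A_0+W)$. The polynomial $f$ has order at most $D$. It is a product of divisors of the determinants of the subproblems solved so far. This remains true if $\mathcal K$ is enlarged by a subspace determined by the record and the action of $A$ on it is revealed.*

Proof: Apply Lemma 3.2 to each subproblem in turn. If its determinant vanishes identically on the current affine space, the report of singularity gives no information. For a product, $J_y$ divides 1 and is constant.

Revealing further linear functions of $A$ restricts the density to a smaller affine space. At the end of a stage, the recorded action on $\mathcal K$ implies all the equations $L(A)y=v$. The affine space therefore consists exactly of the symmetric matrices with that action. On it, $\det A$ is a constant multiple of $\det W$, and $\operatorname{tr}A-\operatorname{tr}W$ is constant. Hence (3.2) restricts to the density of $\mathcal W_d$. This proves Lemma 3.3.

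Put $\gamma=\delta/2$. We now show that, despite the weight, $W$ is well conditioned on any prescribed subspace of large codimension.

**Lemma 3.4.** *There is $\eta=\eta(\delta)\in(0,1)$ with the following property. Let $d\le n$, and let $W$ have the law $\mathcal W_d$ weighted by a polynomial of order at most $n$. Let $T,F\subset R^d$ be fixed subspaces with $\dim T+\dim F\le d-\gamma n$. Except with probability $e^{-n}$, either $\|W\|>9n$ or*
$$\|\Pi_{F^\perp}Wz\|\ge\eta n\|z\|\qquad\forall z\in T. \tag{3.4}$$

Proof: Let $k=\dim T$ and $\ell=d-\dim F-1$. Choose an even integer $j$ with $0\le j-k-\gamma n/2\le2$. Then $j\le n$ and $\ell-j\ge\gamma n/4$.

Fix a unit vector $z\in T$, and first consider the unweighted law. By (W1), $Wz=\chi^2z+\chi g$. Projecting onto $\ell$ dimensions orthogonal to $F$ and $z$ gives $\|\Pi_{F^\perp}Wz\|\ge\chi\chi'$, where $\chi'$ is an independent chi variable with $\ell$ degrees of freedom. We have
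$$E(\chi')^{-j}=\prod_{i=1}^{j/2}(\ell-2i)^{-1}\le(\gamma n/4)^{-j/2},$$
and the same upper bound holds for $\chi$. By Markov's inequality,
$$\Pr\left[\|\Pi_{F^\perp}Wz\|\le2\eta n\right]\le(8\eta/\gamma)^j.$$

This event depends only on $\xi$. Given $W-\xi\xi^T$, the weight has degree at most $2n$ in $\xi$. Take $\eta<\gamma/8$, and use (3.1) with $\lambda=4/\gamma$. The weighted probability of the event is at most
$$(4C_0/\gamma)^{2n}(8\eta/\gamma)^{k+\gamma n/4}.$$

The unit sphere of $T$ has an $\eta/9$-net with at most $(19/\eta)^k$ points. The union bound over the net is at most $C^n\eta^{\gamma n/4}$, with $C$ independent of $\eta$. For small $\eta$, this is at most $e^{-n}$. When $\|W\|\le9n$, passing from the net to the sphere loses at most $\eta n$. This proves Lemma 3.4.

Put $\omega=\eta^2/9$. Since $z^TWz\ge\|Wz\|^2/\|W\|$, the bounds (3.4) and $\|W\|\le9n$ imply
$$z^TWz\ge\omega n\|z\|^2\qquad\forall z\in T. \tag{3.5}$$

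We measure progress by
$$R(\mathcal K)=\min_{z\in\mathcal K}\|x-z\|_A^2=u^TW^{-1}u.$$
Here $u\in\mathcal K^\perp$ is the residual of the minimizer, and it is determined by the record. Let $e=u/\|u\|$. If $u=0$, take any unit vector in $\mathcal K^\perp$ determined by the record. Define
$$\rho=1/(e^TW^{-1}e),\qquad\text{so that}\qquad R(\mathcal K)=\|u\|^2/\rho.$$

**Lemma 3.5.** *Suppose that a stage enlarges $\mathcal K$ to $\mathcal K'$. Given the record at its start, except with probability $2e^{-n}$, either $\|A\|>9n$ or*
$$R(\mathcal K')\ge(1-C_1\rho/n)\,R(\mathcal K), \tag{3.6}$$
*where $C_1$ depends only on $\delta$.*

Proof: Let $\mathcal S$ be the group and $T=\Pi_{\mathcal K^\perp}\mathcal S$. Let $G_T$ be the inverse of the compression of $W$ to $T$, extended by zero. Block elimination gives
$$R(\mathcal K+\mathcal S)=R(\mathcal K)-u^TG_Tu,$$
and the new residual is $u'=u-WG_Tu$. Apply Lemma 3.4 with $F=\{0\}$. Outside its exceptional event, and when $\|A\|\le9n$, (3.5) gives
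$$\|G_T\|\le\frac1{\omega n},\qquad\|u'\|\le(1+9/\omega)\|u\|.$$

Now condition also on the action of $A$ on $\mathcal S$. This determines every answer of the stage, and hence determines $\mathcal K'$. By Lemma 3.3, the Schur complement on $(\mathcal K+\mathcal S)^\perp$ again has a weighted Wishart law. Its dimension is at least $3\delta n/4$, while the projection of $\mathcal K'$ to this space has dimension at most $\delta n/4$.

A second application of Lemma 3.4 and (3.5) gives
$$R(\mathcal K'+\mathcal S)\ge R(\mathcal K+\mathcal S)-\frac{\|u'\|^2}{\omega n}.$$
Since $R(\mathcal K')\ge R(\mathcal K'+\mathcal S)$, we get $R(\mathcal K)-R(\mathcal K')\le C_1\|u\|^2/n$. This is (3.6).

It remains to bound $\rho$. Put $\theta=\min\{\omega/2,\,1/(2C_1)\}$.

**Lemma 3.6.** *Condition on the record at the start of a stage.*

*(a) We have $E\rho\le C(a+D)$ and $\Pr[\rho>\theta n]\le e^{-\theta n/16}$.*

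*(b) If all subproblems are standard, there is an event $\mathcal B$ of probability at most $ne^{-n}$ such that*
$$E\left[\rho\,\mathbf 1\{\rho\le\theta n,\ \|A\|\le9n,\ \text{not }\mathcal B\}\right]\le2(a+1).$$

Proof: Let $W^0=W-\rho ee^T$ and $\varphi(t)=f(A_0+W^0+tee^T)$. By (W2), given $W^0$, the law of $\rho$ is $\chi^2_{a+1}$ weighted by $\varphi$. Since $\deg\varphi\le D$, (3.1) gives
$$E\exp(\rho/8)\le(2C_0)^D\,2^{(a+1)/4}.$$
Jensen's and Markov's inequalities give (a), provided that $c_1$ is small.

For (b), we show that the zeros of $\varphi$ are far away. For each earlier block $S^TA$, apply Lemma 3.4 with
$$T=\Pi_{\mathcal K^\perp}\operatorname{range}(S),\qquad F=\Pi_{\mathcal K^\perp}A\mathcal K.$$
The dimension condition follows from (3.3). Let $\mathcal B$ be the union of the exceptional events. Suppose that $\mathcal B$ does not occur and $\|A\|\le9n$. The range of $A_0$ lies in $\mathcal K\oplus F$, so
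$$\|Az\|\ge\eta n\|\Pi_{\mathcal K^\perp}z\|\ge\eta n|e^Tz|\qquad\forall z\in\operatorname{range}(S). \tag{3.7}$$

Let $H$ be $S^TAS+B$ or $MM^T+B$, according to the subproblem. Put
$$v_1=S^Te,\qquad \sigma=v_1^TH^{-1}v_1=\max_{y\ne0}\frac{(e^TSy)^2}{y^THy}.$$
We replace $A$ by $A+tee^T$ and locate the complex zeros of $\det H$.

For a Galerkin solve, the determinant is multiplied by $1+t\sigma$. By (3.7) and $z^TAz\ge\|Az\|^2/(9n)$, we have $\sigma\le1/(\omega n)$.

For a projection or proximal solve, (3.7) gives $\sigma\le(\eta n)^{-2}$. Put
$$v_2=Me,\qquad\alpha=v_1^TH^{-1}v_2,\qquad\beta=v_2^TH^{-1}v_2.$$
Then $\beta\le1$ and $\alpha^2\le\sigma\beta$. The matrix $H$ changes by $t(v_1v_2^T+v_2v_1^T)+t^2v_1v_1^T$, so its determinant is multiplied by
$$(1+t\alpha)^2+t^2\sigma(1-\beta).$$
Every zero satisfies $|t|^{-2}=\alpha^2+\sigma(1-\beta)\le\sigma$.

In both cases there is no zero with $|t|<\omega n$. By Lemma 3.3, every zero of $\varphi$ therefore has distance at least $\omega n$ from $\rho$. If also $\rho\le\theta n$, then every zero has distance at least $\omega n/2$ from the interval $[0,\theta n]$.

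This last property depends only on $W^0$. When it holds and $c_1\le\omega/8$, we get
$$|\varphi'/\varphi|\le\frac{2D}{\omega n}\le\frac14\qquad\text{on }[0,\theta n].$$
Given such a $W^0$ and the event $\rho\le\theta n$, the density of $\rho$ is proportional to
$$t^{(a-1)/2}e^{-t/4}\cdot\left[e^{-t/4}|\varphi(t)|\,\mathbf 1\{t\le\theta n\}\right].$$
The bracket is nonincreasing. The first factor defines a gamma law with mean $2(a+1)$, so the conditional mean is at most $2(a+1)$. This proves (b).

We can now prove the main theorem. We read $n/0$ as $\infty$.

**Theorem 3.1.** *For every $\delta\in(0,1/2)$ there are $c,\kappa_0>0$ such that the following holds for all $n$, $b\ne0$, $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/2$. Suppose that a general splitting method with budget $(q,s,D)$ satisfies*
$$\Pr\left[\|\widehat x-x\|_A\le\varepsilon\|x\|_A\right]\ge\tfrac12$$
*for every SPD matrix $A$ with condition number at most $\kappa$. If $s<cn$, then*
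$$q\ge c\min\{\sqrt\kappa,\ n/D\}\log(1/\varepsilon). \tag{3.8}$$
*If, in addition, all subproblems are standard, then*
$$q\ge c\sqrt\kappa\,\log(1/\varepsilon). \tag{3.9}$$

Proof: Since $1\le s<cn$, a small $c$ makes $n$ large. First let $\kappa\le n^2$, and take
$$a=\lceil Kn/\sqrt\kappa\rceil\le(K+1)n/\sqrt\kappa.$$
Then (3.3) holds for small $c$ and large $\kappa_0$. By (W3), the method succeeds on $A\sim\mathcal W_n$ with probability at least $0.45$.

Pad the run with empty stages, so that it has $q+1$ stages including the last one for $\widehat x$. Let $\rho_i$ be the value of $\rho$ at the start of stage $i$. Let $\mathcal G$ be the event that $\|A\|\le9n$, that every $\rho_i\le\theta n$, and that no exceptional event of Lemmas 3.5 and 3.6 occurs. As $q+1\le n$, we have $\Pr[\mathcal G]\ge0.9$.

Initially $R=\|x\|_A^2$, and at the end $R\le\|\widehat x-x\|_A^2$. On $\mathcal G$ we have $C_1\rho_i/n\le1/2$, so (3.6) gives
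$$\log\frac{\|x\|_A^2}{\|\widehat x-x\|_A^2}\le\frac{2C_1}{n}\sum_{i=1}^{q+1}\rho_i.$$

By Lemma 3.6, $E[\rho_i\mathbf 1_{\mathcal G}]\le\Lambda$, where $\Lambda=C(a+D)$ in general and $\Lambda=4a$ for standard subproblems. By Markov's inequality, with probability at least $0.8$, the event $\mathcal G$ occurs and the sum is at most $10(q+1)\Lambda$. This event meets the event of success. Hence
$$\log(1/\varepsilon)\le10C_1(q+1)\Lambda/n,$$
which gives (3.8) and (3.9).

If $\kappa>n^2$, apply these bounds with $n^2$ in place of $\kappa$. For $D\ge1$, this gives (3.8). For $D=0$ or for standard subproblems, it gives $s\ge q=\Omega(n)$, which contradicts $s<cn$ after $c$ is decreased. This proves Theorem 3.1.

## 4 A generalization to nonsymmetric matrices

For general matrices, the conjugate gradient method on the normal equations uses $O(\kappa\log(1/\varepsilon))$ products. To obtain a corresponding lower bound, we draw $A$ from the density proportional to
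$$|\det A|^a\exp(-\|A\|_F^2/2),$$
the induced Ginibre ensemble [6]. Then $AA^T\sim\mathcal W_n$. By (W3), $\|A\|\le3\sqrt n$ except with exponentially small probability, and the condition number is at most $Kn/a$ with probability at least $0.9$. We again assume (3.3).

The record now contains the action of $A^T$ on a subspace $\mathcal K$ and the action of $A$ on a subspace $\mathcal R$ of the same dimension. The only unknown block is the square matrix $X=\Pi_{\mathcal K^\perp}A|_{\mathcal R^\perp}$. On the affine space of matrices with these actions, we maintain
$$\det A=\text{const}\cdot\det X,\qquad \Pi_{\mathcal R^\perp}x=X^{-1}u, \tag{4.1}$$
with $u$ determined by the record. Two operations preserve (4.1).

**Row step along $T\subset\mathcal K^\perp$.** Reveal $X^T$ on $T$, and then reveal $X$ on $X^TT$. Add $T$ to $\mathcal K$ and $X^TT$ to $\mathcal R$. In adapted orthonormal bases,
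$$X=\begin{pmatrix}X_{11}&0\\X_{21}&X'\end{pmatrix},\qquad u'=u_2-X_{21}X_{11}^{-1}u_1.$$

**Column step along $Y\subset\mathcal R^\perp$.** Reveal $X$ on $Y$, and then reveal $X^T$ on $XY$. Add $Y$ to $\mathcal R$ and $XY$ to $\mathcal K$. Now $X$ is block upper triangular, and $u'=u_2$.

In a solved subproblem, each term $M_jV_jy$ applies either $A^T$ to a vector of the group or $A$ to some vector. Call these the left and right vectors of the stage. After each stage, make a row step along the projected left vectors, followed by a column step along the projected right vectors. A final stage has group $\{0\}$ and the single right vector $\widehat x$.

The proof of Lemma 3.3, together with (4.1), gives the conditional law of $X$. It is standard Gaussian, weighted by $(\det X)^af$. This polynomial has order at most $a+D$. We measure progress by
$$R=\operatorname{dist}(x,\mathcal R)^2=\|X^{-1}u\|^2.$$

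**Lemma 4.1.** *Condition on the record at the start of a stage. Let $r$ be its number of right vectors, and let $R'$ be the value of $R$ after it. There are random variables $\rho\ge0$ and $\tau\in[0,1]$ with*
$$E\rho\le C(a+D),\qquad E\tau\le C(a+D+Er)/n,$$
*such that, except with probability $e^{-\Omega(n)}$, either $\|A\|>3\sqrt n$ or*
$$R'\ge R\exp\left(-\frac{2\rho}{\eta^2n}-2\tau\right). \tag{4.2}$$

Proof: Let $\mathcal S$ be the group, $T=\Pi_{\mathcal K^\perp}\mathcal S$ and $d=\dim\mathcal K^\perp$. We first make a row step along all of $T$, and then add the right vectors. This produces a larger subspace $\mathcal R$ than the actual stage does, so it bounds $R'$ from below.

For a fixed unit vector $z\in T$, condition on the rows of $X$ orthogonal to $z$. Then $X^Tz$ is standard Gaussian, weighted by a polynomial of degree at most $a+D\le n$. With $j$ as in Lemma 3.4, the unweighted probability of $\|X^Tz\|\le2\eta\sqrt n$ is at most
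$$(2\eta\sqrt n)^j(d-j)^{-j/2}\le(8\eta/\gamma)^j.$$
The Hölder and net estimates of Lemma 3.4 apply unchanged. Except with probability $e^{-n}$, either $\|A\|>3\sqrt n$ or $\sigma_{\min}(X_{11})\ge\eta\sqrt n$.

Let $e$ be the direction of $u$, chosen arbitrarily if $u=0$, and put $\rho=\|X^{-1}e\|^{-2}$. In the second case above, the row step decreases $R$ by
$$\|X_{11}^{-1}u_1\|^2\le\frac{\|u\|^2}{\eta^2n}=\frac{\rho R}{\eta^2n}.$$
The number $\rho$ is the squared distance from the row $X^Te$ to the span of the other rows. Given those rows, it is the square of one Gaussian coordinate, under a weight of degree at most $a+D$. Hence (3.1) gives
$$E\exp(\rho/8)\le2(2C_0)^{a+D}. \tag{4.3}$$

Now condition on the row step. All blocks of the group are then known, so the right vectors are fixed. The remaining matrix $X'$ has size $m\ge3\delta n/4$. Let $Y$ be the span of the right vectors projected to its domain.

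Let $Z$ consist of the $m-1$ rows of $X'$ orthogonal to the direction of $u'$, and let $\nu$ be a unit null vector of $Z$ with a random sign. Since $X'^{-1}u'$ is parallel to $\nu$, adding $Y$ multiplies the squared distance by $1-\tau$, where $\tau=\|\Pi_Y\nu\|^2$.

The linear Blaschke–Petkantschin formula [13, Theorem 7.2.1] describes a standard Gaussian $Z$ as follows. The vector $\nu$ is uniform on the sphere. Given $\nu$, the restriction of $Z$ to $\nu^\perp$ is a square Gaussian matrix weighted by its determinant. Equivalently,
$$Z=G-(G\nu)\nu^T,$$
where a standard Gaussian $(m-1)\times m$ matrix $G$ and an independent uniform $\nu$ are jointly weighted by $\det\binom{G}{\nu^T}$.

Fix $G$ and the remaining row of $X'$. The matrix $(G\nu)\nu^T$ has rank one, so the weight on $X'$ is an even polynomial in $\nu$ of degree at most $2(a+D)$. On the sphere, it equals a homogeneous polynomial of that degree. The additional determinant is linear in $\nu$.

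It follows that $\nu$ is distributed as the direction of a standard Gaussian vector $g\in R^m$, weighted by a homogeneous polynomial of degree $2(a+D)+1$. Without the weight, $\|g\|^2$ is independent of $\nu$ and has mean $m$. Jensen's inequality then gives
$$E\exp(m\tau/4)\le E\exp(\|\Pi_Yg\|^2/4)\le2^{r/2}.$$
With the weight, (3.1) therefore gives
$$E\exp(m\tau/8)\le(2C_0)^{2(a+D)+1}\,2^{r/4}. \tag{4.4}$$

By Jensen's inequality, (4.3) and (4.4) imply the stated bounds on the means. For small $c_1$, they also imply $\rho\le\eta^2n/2$ and $\tau\le1/2$, except with exponentially small probability. Then $R'\ge R\,(1-\rho/(\eta^2n))(1-\tau)$ gives (4.2). This proves Lemma 4.1.

**Theorem 4.1.** *For every $\delta\in(0,1/2)$ there are $c,\kappa_0>0$ such that the following holds for all $n$, $b\ne0$, $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/2$. Suppose that a general splitting method with budget $(q,s,D)$ satisfies*
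$$\Pr\left[\|\widehat x-x\|\le\varepsilon\|x\|\right]\ge\tfrac12$$
*for every nonsingular $A$ with condition number at most $\kappa$. If $s<cn$, then*
$$q\ge c\min\{\kappa,\ n/D\}\log(1/\varepsilon).$$

Proof: Let $\kappa\le n$ and $a=\lceil Kn/\kappa\rceil$. The method succeeds on the random matrix with probability at least $0.45$. Initially $R=\|x\|^2$, and at the end $R\le\|\widehat x-x\|^2$.

There are at most $s+1$ right vectors in all. Multiply (4.2) over the $q+1$ stages, and apply Markov's inequality as in Theorem 3.1. We get
$$2\log(1/\varepsilon)\le C\,\frac{(q+1)(a+D)+s+1}{n}.$$
For small $c$, the term $C(s+1)/n$ is at most $\log2$ and can be absorbed on the left. The bound follows from $a\le(K+1)n/\kappa$. The case $\kappa>n$ reduces to $\kappa=n$, as at the end of Theorem 3.1. This proves Theorem 4.1.

## 5 Examples and concluding remarks

In these examples, $\kappa\ge\kappa_0$ and $\varepsilon\le1/2$.

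**Example 5.1** (any number of blocks). At each iteration, a method chooses at most $p\ge2$ groups whose dimensions sum to at most $2n$. It visits them in parallel or in sequence and poses at most $h$ standard subproblems on each, where $hp\le n$. This covers block Jacobi, block Gauss–Seidel, overlapping Schwarz, block Kaczmarz and block Cimmino iterations, with any acceleration.

Merge consecutive groups for as long as their dimensions sum to at most $(1-\delta)n$. Any two consecutive merged groups have total dimension above $n/2$, so an iteration takes at most nine stages. Its weight is at most $2hp$. By (3.9), the optimal number of iterations on SPD systems is
$$\Theta\left(\min\left\{\sqrt\kappa\log\frac1\varepsilon,\ \frac n{hp}\right\}\right). \tag{5.1}$$
For the upper bound, use either the conjugate gradient method or $hp$ products per iteration to read the rows of $A$.

**Example 5.2** (exact, inexact and nested splitting). Consider the row splitting of [11] with two blocks, each having at least $\delta n$ rows. By Remark 2.1, exact solves with (1.2) fall under Example 5.1. Whatever the penalties, multiplier updates and correction steps, $\Omega(\min\{\sqrt\kappa\log(1/\varepsilon),n\})$ iterations are needed in the worst case. Products alone attain this order, so nothing is lost in the optimal order by avoiding the inverses.

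The same bound applies to the top level of a nested method whose two or three super-groups each omit $\delta n$ rows and return a bounded number of standard subproblem solutions per iteration. It holds even if all lower levels are exact and free. The insensitivity to $\kappa$ observed in [11] therefore cannot extend to all SPD systems.

**Example 5.3** (arbitrary subproblems). In Example 5.1, allow arbitrary subproblems of bounded total weight on each group, such as indefinite shifts or Petrov–Galerkin solves. After $k$ iterations, $q=O(k)$ and $D\le s=O(pk)$. For SPD matrices, (3.8) gives
$$k=\Omega\left(\min\left\{\sqrt\kappa\log\frac1\varepsilon,\ \sqrt{\frac np\log\frac1\varepsilon},\ \frac np\right\}\right).$$
This matches the conjugate gradient method when $n\ge p\kappa\log(1/\varepsilon)$. For general matrices, Theorem 4.1 replaces $\sqrt\kappa$ by $\kappa$, and the bound is optimal when $n\ge p\kappa^2\log(1/\varepsilon)$.

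If $\varepsilon\le\kappa^{-2}$, all these bounds also hold for relative residual $\varepsilon$. Such a residual gives relative error at most $\sqrt\varepsilon$ in both norms.

**Conclusions:** For SPD systems and standard subproblems, (5.1) determines the iteration complexity of parallel splitting in the dimension, the number of blocks, the condition number and the accuracy. Until the method has posed enough subproblems to read a constant fraction of the matrix, exact solves and adaptive regrouping gain at most a constant factor in the worst case.

The hard matrices are dense, and the model counts information. The theorems therefore do not restrict methods that exploit known sparsity or first inspect all entries, such as algebraic multigrid. We have not determined the dependence of the constants on $\delta$. We also do not know whether the term $n/D$ can be removed from (3.8) and Theorem 4.1.
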